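\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cMF}{c_{\mathrm{MF}}}
\newcommand{\Kh}{\widehat{K}}

\begin{document}

\title[When mean-field collision avoidance is optimal]{When mean-field collision avoidance is optimal for active Brownian particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A swarm that pays both for collisions and for steering has to decide how much alignment is worth its price. For active Brownian particles, Borra, Cencini and Celani solved this problem by assuming independent and uniformly spread agents, and found a second-order flocking transition. Here we remove both assumptions. We consider $N\to\infty$ agents on a fixed two-dimensional torus, with collision range $R\to0$, fixed speed and fixed rescaled cost coefficients, and we allow arbitrary non-anticipating controls. We prove that the optimal cost per agent converges to the mean-field value if and only if no collision has negative cost and $NR\to\infty$. In that case every asymptotically optimal stationary swarm converges to the homogeneous mean-field state, up to a rotation of the headings. If some collisions are rewarded, the optimal cost tends to $-\infty$. If none is and $NR$ has a finite positive limit, the agents gain by dodging each other. We then determine the exact threshold at which the isotropic state ceases to be optimal, and bound the gain above it quadratically from both sides.
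\end{abstract}

\maketitle

\section{Introduction}

Birds, fish and robots can move in dense groups with few collisions, and alignment rules such as that of the Vicsek model \cite{vicsek} are the usual explanation. Borra, Cencini and Celani \cite{bcc} asked whether alignment can be derived from the task itself. They charged active Brownian particles for steering and for colliding, and minimized the total cost. The many-body problem being out of reach, they assumed that the solution factorizes over the agents and is homogeneous in space. This leads to a self-consistent quantum pendulum, with a second-order transition when a tradeoff parameter $h$ crosses $2$.

Each assumption forbids a natural manoeuvre. Independent agents cannot dodge each other, and a homogeneous swarm cannot form the bands that are typical of Vicsek-like models \cite{duan}. Is the solution of \cite{bcc} still optimal when these manoeuvres are allowed? When it is not, where does the transition take place?

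The closest rigorous results concern the Kuramoto mean-field game \cite{yin,ccs}, which has headings but no positions. Its ergodic version has the same self-consistency equation as \cite{bcc}, and Cesaroni and Cirant \cite{cc} proved that the ordered solution is unique at large coupling. For the discounted version, H\"ofer \cite{hofer} excluded order below the threshold. Munoz \cite{munoz} proved that its self-consistency map is strictly concave, which gives uniqueness at every coupling, and expects his method to cover the ergodic case too. For a kinetic game with positions, Grover and Huo \cite{grover} studied the stability of homogeneous states and found travelling waves numerically. Limits of $N$-agent ergodic control problems were obtained in \cite{albeverio}, for non-degenerate noise and convex costs. None of these works answers the two questions above, where noise and control act only on the heading, the cost is not convex, and the interaction shrinks to a point.

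We set up the problem with a small collision range $R$ in Sec.~\ref{sec:model} and state our two theorems in Sec.~\ref{sec:results}. The first says that the solution of \cite{bcc} is asymptotically optimal exactly when collision costs are non-negative and $NR\to\infty$. This includes the range $N^{-1}\ll R\ll N^{-1/2}$, where a uniformly spread agent typically has no neighbor at all. The second locates the transition when $NR$ has a finite positive limit. We reduce the problem to a local cost in Sec.~\ref{sec:reduction}. In Sec.~\ref{sec:flock} we show that density modulations never pay, by means of an inequality for the pendulum that is stronger than the one needed for uniqueness. We then turn to the strategies that beat the mean field, namely lanes (Sec.~\ref{sec:lanes}) and dodging (Sec.~\ref{sec:dodge}), and to the shifted transition (Sec.~\ref{sec:critical}). Section~\ref{sec:end} discusses what remains open. The longer proofs are in the Appendices.

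\section{Solution of the many-agent collision problem}

\subsection{Collision minimization with a finite range}\label{sec:model}

The agents move on the torus $\mathbb{T}^2=\mathbb{R}^2/\mathbb{Z}^2$ with speed $u>0$, in the directions $\bm n(\theta)=(\cos\theta,\sin\theta)$. We choose the time unit so that the rotational diffusivity is $1$:
\begin{equation}\label{dyn}
dx_i=u\,\bm n(\theta_i)\,dt,\qquad d\theta_i=f_i\,dt+\sqrt2\,d\xi_i ,
\end{equation}
where the $\xi_i$ are independent Brownian motions. The cost per unit time is
\begin{equation}\label{cost}
C=\frac12\sum_i f_i^2+\frac1{N-1}\sum_{i<j}w_R(x_i-x_j)\,G(\theta_i-\theta_j),\qquad G(\theta)=g-h\cos\theta .
\end{equation}
Here $w_R=R^{-2}w(\cdot/R)$, and $w\ge0$ is continuous, radial, supported in the unit disc and of integral $1$. This is the model of \cite{bcc} with the delta function replaced by $w_R$. In the notation of that paper, $g=\delta g_0/D^2$ and $h=\delta g_1/D^2$. The pure collision problem is $g=h$, and the pure alignment problem is $g=0$.

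A \emph{strategy} is a weak solution of \eqref{dyn}, with any initial law and any progressively measurable controls such that $\Ex\int_0^Tf_i^2\,dt<\infty$ for all $T$. Its cost per agent is $\limsup_{T\to\infty}(NT)^{-1}\Ex\int_0^TC\,dt$, and $c_N$ is the infimum of this quantity. A strategy is \emph{stationary} if states and controls form a stationary process. A sequence of strategies is \emph{asymptotically optimal} if its cost per agent is $c_N+o(1)$.

Throughout, $u$, $w$, $g\in\mathbb{R}$ and $h>0$ are fixed, and
\begin{equation}\label{limit}
N\to\infty,\qquad R=R_N\to0,\qquad NR\to\kappa\in[0,\infty].
\end{equation}
The number of encounters of an agent per persistence time is of order $\kappa u$.

\subsection{Validity of the mean field solution}\label{sec:results}

In angular integrals $d\theta$ has total mass $1$. For a density $q\ge0$ on the circle, let $I(q)=4\int[(\sqrt q)']^2d\theta\in[0,\infty]$ be its Fisher information. For a probability density $p$, let $m_k(p)=\int e^{ik\theta}p\,d\theta$. The mean-field cost of \cite{bcc} can be written as
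\begin{equation}\label{cmf}
\cMF=\frac12\min_p\left[I(p)+g-h\,|m_1(p)|^2\right].
\end{equation}
As we check in Sec.~\ref{sec:flock}, the minimizer $p_*$ is unique up to rotation. It is uniform for $h\le2$. For $h>2$ it is the squared ground state of $-4\partial_\theta^2-2hm_*\cos\theta$, with self-consistent polarization $m_*=m_1(p_*)>0$. This is the Mathieu solution found in \cite{bcc}.

Let $L_N=N^{-1}\sum_i\delta_{(x_i,\theta_i)}$ be the empirical measure at time $0$. Probability measures carry the weak topology.

\begin{theorem}\label{thm:main}
In the limit \eqref{limit}, $c_N\to\cMF$ if and only if $g\ge h$ and $\kappa=\infty$. More precisely:
\begin{itemize}
\item[(a)] If $g\ge h$ and $\kappa=\infty$, then $c_N\to\cMF$. For every asymptotically optimal sequence of stationary strategies, the distance from $L_N$ to the set $\{p_*(\theta-\bar\theta)\,dx\,d\theta:\bar\theta\in[0,2\pi)\}$ tends to $0$ in probability. In particular, $|N^{-1}\sum_i\bm n(\theta_i)|\to|m_1(p_*)|$ in probability.
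\item[(b)] If $g<h$, then $c_N\to-\infty$.
\item[(c)] If $g\ge h$ and $\kappa<\infty$, then $\limsup c_N<\cMF$. If moreover $\kappa=0$, then $c_N\to0$.
\end{itemize}
\end{theorem}

To describe finite $\kappa$, let $v(\theta)=2u|\sin(\theta/2)|$ be the relative speed of two agents, and let $\bar w(z)=\int w(s,z)\,ds$. For $g\ge h$ and $\theta\ne0$, define the effective collision cost
\begin{equation}\label{Gk}
G_\kappa(\theta)=2\kappa\,v(\theta)\int_{-1}^1\left[1-\exp\left(-\frac{G(\theta)\,\bar w(z)}{2\kappa\,v(\theta)}\right)\right]dz ,
\end{equation}
with the limiting values $G_0=0$ and $G_\infty=G$. Its mean and its first harmonic are
\begin{equation}
\bar G_\kappa=\int G_\kappa\,d\theta,\qquad h_\kappa=-2\int G_\kappa\cos\theta\,d\theta ,
\end{equation}
so that $\bar G_\infty=g$ and $h_\infty=h$.

\begin{theorem}\label{thm:crit}
Let $g\ge h$ and $0<\kappa\le\infty$. If $h_\kappa\le2$, then $c_N\to\bar G_\kappa/2$. If $h_\kappa>2$, every limit point $c$ of $c_N$ satisfies
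\begin{equation}\label{gain}
\frac12\left(\sqrt{h_\kappa-1}-1\right)^2\le\frac{\bar G_\kappa}2-c\le\frac{\bar G_\kappa}{2}\left(1-\frac2{h_\kappa}\right)^2 .
\end{equation}
For asymptotically optimal stationary strategies, $L_N$ converges in probability to the uniform measure if $h_\kappa<2$, and does not if $h_\kappa>2$.
\end{theorem}

\subsection{Reduction to a local cost}\label{sec:reduction}

In this subsection $g\ge h$ and $\kappa\in[0,\infty]$. For an angular density $q$ of mass $\rho=\int q\,d\theta$, set
\begin{equation}
\cE_\kappa(q)=I(q)+B_\kappa(q),\qquad B_\kappa(q)=\iint G_\kappa(\theta-\theta')\,q(\theta)\,q(\theta')\,d\theta\,d\theta' .
\end{equation}
If $q=\rho p$, then $\cE_\kappa(q)=\rho I(p)+\rho^2B_\kappa(p)$. The next two propositions, proved in \ref{app:upper} and \ref{app:lower}, compare the many-agent cost with $\cE_\kappa$.

\begin{proposition}\label{prop:upper}
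For every smooth positive probability density $p$ on the circle, $\limsup c_N\le\cE_\kappa(p)/2$.
\end{proposition}

Let $\cD=\partial_t+u\,\bm n(\theta)\cdot\nabla_x$. For phase-space densities $q_t(x,\theta)$ define
\begin{equation}
\Xi_T=\sup_\chi\int_0^T\!\!\iint\left[\cD\chi-(\partial_\theta\chi)^2\right]q_t\,dx\,d\theta\,dt\ \ge0 ,
\end{equation}
where $\chi$ is smooth and vanishes near $t=0$ and $t=T$. Rescaling $\chi$ shows that $\Xi_T=0$ forces the free transport equation $\cD q=0$ on $(0,T)$.

\begin{proposition}\label{prop:lower}
There is a constant $A$, depending only on $u$, with the following property. Fix $T>0$. For each $N$ in a sequence, take a strategy and a time window of length $T+1$ in which the expected total cost is at most $N(T+1)(c+o(1))$. Restrict the $N$ paths to the last $T$ units of the window. Then the laws of their empirical measures are tight. Every limit in law almost surely has time marginals with densities $q_t$, and
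\begin{equation}\label{lower}
\Ex\left[\frac12\int_0^T\!\!\int\cE_\kappa\big(q_t(x,\cdot)\big)\,dx\,dt+2\,\Xi_T\right]\le(T+1)\,c+A .
\end{equation}
\end{proposition}

As in the van der Waals limit of a fluid \cite{lp}, it remains to find a supporting line for the local cost at the mean density $\rho=1$.

\begin{corollary}\label{cor:line}
Suppose that, for some constants $c_*$ and $\gamma$,
\begin{equation}\label{line}
\Delta(q):=\cE_\kappa(q)-2c_*-\gamma(\rho-1)\ge0\qquad\text{for all }q .
\end{equation}
Then $\liminf c_N\ge c_*$. Moreover, consider stationary strategies whose cost per agent tends to $c_*$. Every limit in law of their empirical path measures on $[0,\infty)$ almost surely satisfies $\cD q=0$, and $\Delta(q_t(x,\cdot))=0$ for almost every $(t,x)$.
\end{corollary}

\begin{proof}
A nearly optimal strategy has a window of length $T+1$ whose average cost per agent is at most $c_N+o(1)$. Since $\int\rho\,dx=1$, Eq.~\eqref{lower} gives $Tc_*\le(T+1)\liminf c_N+A$. Now let $T\to\infty$.

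In the stationary case the law of the limit is invariant under time shifts. Also, $\Xi$ is superadditive over disjoint time intervals. Taking $T=j\tau$ in \eqref{lower}, we obtain
\[
j\;\Ex\left[\frac12\int_0^\tau\!\!\int\Delta\,dx\,dt+2\,\Xi_\tau\right]\le c_*+A
\]
for all positive integers $j$ and $\tau$. Hence the expectation vanishes.
\end{proof}

\subsection{Optimality of the homogeneous flock}\label{sec:flock}

We now prove Theorem~\ref{thm:main}(a). For $b\ge0$, let $\lambda(b)$ and $\sqrt{p_b}$ be the ground state energy and the normalized ground state of the pendulum $H_b=-4\partial_\theta^2-b\cos\theta$. Let $m(b)=m_1(p_b)=-\lambda'(b)$. The key estimate is proved in \ref{app:pendulum}.

\begin{lemma}\label{lem:pendulum}
The function $m$ increases strictly from $0$ to $1$, with $m'(0)=1/4$, and
\begin{equation}\label{key}
b\,m'(b)<m(b)\,\big(1-m(b)^2\big)\qquad\text{for all }b>0 .
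\end{equation}
Consequently $b\sqrt{1-m^2}/m$ is strictly increasing in $b$, starting from $4$.
\end{lemma}

Concavity of $m$, the analogue of the result of \cite{munoz}, would give $bm'\le m$. The additional factor $1-m^2$ is what excludes density modulations.

The density $p_b$ is the unique minimizer of $I(p)-b\int p\cos\theta\,d\theta$. Hence its rotations are the only minimizers of $I$ under the constraint $|m_1(p)|=m(b)$. The minimum value $J(m)=\lambda+bm$ satisfies $J'(m)=b$.

Now regard $J$ as a function of $s=\sqrt{g-hm^2}=\sqrt{B_\infty(p)}$. Then
\begin{equation}
\frac{dJ}{ds}=-\frac{b\,s}{h\,m}=-\frac1h\,\frac{b\sqrt{1-m^2}}{m}\,\sqrt{h+\frac{g-h}{1-m^2}} .
\end{equation}
Since $g\ge h$ and $s$ decreases with $m$, Lemma~\ref{lem:pendulum} shows that $J$ is strictly convex in $s$. Its slope at the endpoint $s=\sqrt g$ is $-4\sqrt g/h$. So $J+s^2$ has a unique minimizer $s_*$. For $h\le2$ it is the endpoint, where $m=0$. For $h>2$ it is the solution of $b/m=2h$, which exists because $b/m$ increases from $4$ to $\infty$. This identifies $p_*$, and $2\cMF=J(s_*)+s_*^2$.

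In both cases $J(s)\ge J(s_*)-2s_*(s-s_*)$, with equality only at $s_*$. Multiplying by $\rho$ and adding $\rho^2s^2$ gives
\begin{equation}\label{square}
\cE_\infty(\rho p)\ge\rho J(s)+\rho^2s^2\ge2\cMF+\big(J(s_*)+2s_*^2\big)(\rho-1)+(\rho s-s_*)^2 .
\end{equation}
Thus \eqref{line} holds with $c_*=\cMF$, and $\Delta(q)=0$ only if $q$ is a rotation of $p_*$. Corollary~\ref{cor:line} gives $\liminf c_N\ge\cMF$. Independent, uniformly spread agents with heading density $p_*$ and control $p_*'/p_*$ pay exactly $\cMF$. Therefore $c_N\to\cMF$.

Next, take any limit in law of the empirical path measures of asymptotically optimal stationary strategies. By Corollary~\ref{cor:line}, almost surely
\[
q_t(x,\theta)=p_*\big(\theta-\bar\theta(t,x)\big)\quad\text{a.e.},\qquad q_t(x,\theta)=q_0\big(x-tu\,\bm n(\theta),\theta\big).
\]
In particular $q_0$ is bounded. For $h\le2$ we have $q=1$ and are done. For $h>2$ we must show that $\bar\theta$ is constant.

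The current $\bm j_t(x)=\int\bm n(\theta)\,q_t\,d\theta$ has modulus $m_*$ almost everywhere. Its spatial Fourier coefficients are
\[
\hat{\bm j}_t(k)=\int\bm n(\theta)\,e^{-2\pi i\,tu\,k\cdot\bm n(\theta)}\,\hat q_0(k,\theta)\,d\theta .
\]
The zero mode is constant in time. The others tend to $0$ as $t\to\infty$ by the Riemann--Lebesgue lemma, and they are dominated by the square-summable sequence $\|\hat q_0(k,\cdot)\|_2$. As $\|\bm j_t\|_2=m_*$ for almost every $t$, the zero mode has modulus $m_*$. By Parseval's identity, all other modes then vanish for almost every $t$. So $\bar\theta$ is constant and $q_0=p_*(\cdot-\bar\theta)$, which proves part (a).

\section{Lanes and dodging vs mean field solution}

\subsection{Lane formation}\label{sec:lanes}

Suppose $g<h$. Let $y$ be the second spatial coordinate, let $\rho(y)$ be a smooth positive probability density, and let $k>0$. We let the agents move independently with the control
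\begin{equation}
f=-k\sin\theta+\frac uk\,\frac{\rho'(y)}{\rho(y)} .
\end{equation}
Substitution in the Fokker--Planck equation shows that the density proportional to $\rho(y)e^{k\cos\theta}$ is stationary. Write $r=\langle\cos\theta\rangle=k\langle\sin^2\theta\rangle$, which tends to $1$ as $k\to\infty$. As $R\to0$, the cost per agent tends to
\[
\frac12\left[kr+\frac{u^2}{k^2}\int\frac{\rho'^2}{\rho}\,dy+(g-hr^2)\int\rho^2\,dy\right].
\]
Choose a lane of width $\ell$, namely $\rho\propto\exp(\ell^{-2}\cos2\pi y)$, and take $k=\ell^{-2/3}$. As $\ell\to0$ the first two terms are $O(\ell^{-2/3})$, while the last is negative and of order $\ell^{-1}$. This proves Theorem~\ref{thm:main}(b).

\subsection{Dodging}\label{sec:dodge}

Suppose $g\ge h$ and $\kappa<\infty$. Since $1-e^{-a}<a$ for $a>0$, we have $G_\kappa(\theta)<G(\theta)$ for all $\theta\neq0$. The density $p_*$ is smooth and positive, so Proposition~\ref{prop:upper} gives
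\[
\limsup c_N\le\cE_\kappa(p_*)/2<\cE_\infty(p_*)/2=\cMF .
\]
For $\kappa=0$, the choice $p=1$ gives $\limsup c_N\le0$, while $c_N\ge0$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Critical behavior}\label{sec:critical}

We now prove Theorem~\ref{thm:crit}. For finite $\kappa$ the cost $G_\kappa$ contains all harmonics, so we must exclude a first-order transition as well as spatial structure. For homogeneous equilibrium models on the circle, Mun and Rosenzweig \cite{mr} settled questions of the first kind with a sharp entropy inequality. Here we need an inequality for the Fisher information that also controls the density.

\begin{lemma}\label{lem:sharp}
Let $g\ge h$ and $0<\kappa\le\infty$. For every probability density $p$ with $I(p)<\infty$ and every $t>0$,
\begin{equation}\label{sharp}
\frac{h_\kappa}2\,I(p)+t\,B_\kappa(p)\ge\bar G_\kappa\left(2-\frac1t\right).
\end{equation}
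Moreover $0<h_\kappa\le\bar G_\kappa$ and $B_\kappa(p)\le\bar G_\kappa-h_\kappa|m_1(p)|^2$.
\end{lemma}

\begin{proof}
We first show that $G_\kappa$ is a positive mixture of a constant and of the kernels
\[
P_r(\theta)=(1-r)\sum_{k\ge1}r^{k-1}(1-\cos k\theta),\qquad0\le r<1 .
\]
For $\kappa=\infty$, we have $G=(g-h)+hP_0$. For finite $\kappa$, put $s=|\sin(\theta/2)|$, so that $G=g-h+2hs^2$. By \eqref{Gk}, $G_\kappa$ is a positive mixture of functions $s(1-e^{-a/s-a's})$ with $a\ge0$ and $a'>0$. The function $1-e^{-a/z-a'z}$ is bounded and analytic for $\mathrm{Re}\,z>0$. Poisson's formula for its real part reads
\[
s\left(1-e^{-a/s-a's}\right)=\frac1\pi\int_{\mathbb R}\frac{s^2}{s^2+y^2}\,\big[1-\cos(a/y-a'y)\big]\,dy .
\]
Summing the geometric series shows that $s^2/(s^2+y^2)$ is a positive multiple of $P_r$ when $y^2=(1-r)^2/(4r)$. This gives the mixture.

The inequalities to be proved are linear in the kernel, and $h_\kappa>0$ because the $P_r$ have positive total weight. For a constant kernel, \eqref{sharp} is just $t+1/t\ge2$. The kernel $P_r$ has mean $1$, first harmonic $1-r$, and quadratic form
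\[
B=1-(1-r)\Sigma_r,\qquad\Sigma_r=\sum_{k\ge1}r^{k-1}|m_k|^2 .
\]
This gives the last two assertions. Since $tB+1/t\ge2\sqrt B$, Eq.~\eqref{sharp} follows if $\sqrt B\ge1-(1-r)I/4$. It is therefore enough to prove
\begin{equation}\label{need}
\Sigma_r\le\frac I2-\frac{(1-r)I^2}{16}\qquad\text{whenever }(1-r)I<4 .
\end{equation}

We have $\Sigma_r\le(1-r)|m_1|^2+r\Sigma_1$. Lemma~\ref{lem:fisher} in \ref{app:fisher} gives $\Sigma_1\le\min(I/2,\,1+I/4)$. Lemma~\ref{lem:pendulum} gives $J'(m)\ge4m/\sqrt{1-m^2}$, and so $I\ge4(1-\sqrt{1-|m_1|^2})$.

If $I\le4$, the last bound says $|m_1|^2\le I/2-I^2/16$, and \eqref{need} follows. If $4<I<4/(1-r)$, then $\Sigma_r\le1+rI/4$. The right side of \eqref{need} exceeds this by $(I/4-1)\,[1-(1-r)I/4]>0$.
\end{proof}

Let $\sigma=\min(1,2/h_\kappa)$. Take $t=\rho/\sigma$ in \eqref{sharp} and multiply by $\rho\sigma$. This gives
\begin{equation}\label{lineK}
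\cE_\kappa(q)\ge\bar G_\kappa\,(2\rho\sigma-\sigma^2)+\left(1-\frac{\sigma h_\kappa}2\right)I(q)
\end{equation}
whenever $I(q)<\infty$; the case $\rho=0$ is trivial. By Corollary~\ref{cor:line}, $\liminf c_N\ge\bar G_\kappa[1-(1-\sigma)^2]/2$.

If $h_\kappa\le2$, this matches Proposition~\ref{prop:upper} with $p=1$, so $c_N\to\bar G_\kappa/2$. If $h_\kappa<2$, Eq.~\eqref{lineK} shows that $\Delta(q)=0$ forces $I(q)=0$. Then $q$ is constant and $\Delta(q)=\bar G_\kappa(\rho-1)^2$, so $q=1$. Hence $L_N$ converges to the uniform measure.

If $h_\kappa>2$, we have just obtained the right inequality in \eqref{gain}. For the left one, let $p$ be the von Mises density with $|m_1|^2=x=1-(h_\kappa-1)^{-1/2}$. Lemmas~\ref{lem:sharp} and~\ref{lem:fisher} give
\[
\cE_\kappa(p)\le\bar G_\kappa-(h_\kappa-1)\,x+\frac x{1-x}=\bar G_\kappa-\left(\sqrt{h_\kappa-1}-1\right)^2 ,
\]
and Proposition~\ref{prop:upper} applies. Finally, if $L_N$ converged to the uniform measure, stationarity would give $q=1$ in \eqref{lower}. Letting $T\to\infty$ would give $\limsup c_N\ge\bar G_\kappa/2$, against \eqref{gain}. Theorem~\ref{thm:crit} is proved.

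\section{Discussion}\label{sec:end}

The two assumptions of \cite{bcc} fail for different reasons. Homogeneity fails as soon as aligned contacts are rewarded, and in particular for the pure alignment problem. The pure collision problem lies exactly on the boundary $g=h$ of the region where the homogeneous solution can be optimal. Factorization is governed by the number of encounters per persistence time. It gives the right cost when that number diverges, even if the number of neighbors tends to zero. For $g\ge h$ and $\kappa=\infty$, the polarization curve computed in \cite{bcc}, including its critical behavior $m_*\sim\sqrt{4(h-2)/7}$, is therefore that of the many-agent optimum.

At finite $\kappa$, dodging can suppress the transition altogether. From \eqref{Gk} we have $G_\kappa\le8\kappa u|\sin(\theta/2)|$, so $h_\kappa\le\bar G_\kappa\le16\kappa u/\pi$. For $0<\kappa u<\pi/8$ and $g\ge h$, the optimal swarm is thus isotropic however costly the collisions are.

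Some questions remain open. For finite $\kappa$ and $h_\kappa>2$ we only have the bounds \eqref{gain}, and we have not shown that the optimum is homogeneous. Our arguments give no rate of convergence in $N$. They also concern a fixed torus, and say nothing about long-range order in an infinite system with a fixed collision range.

\appendix
\section*{Appendices}

\section{Two bounds on the Fisher information}\label{app:fisher}

\begin{lemma}\label{lem:fisher}
(i) A probability density $p$ with $I=I(p)<\infty$ satisfies $\Sigma_1:=\sum_{k\ge1}|m_k|^2\le\min(I/2,\,1+I/4)$.

(ii) The von Mises density $p\propto e^{k\cos\theta}$ with $m_1(p)=r$ satisfies $I(p)\le r^2(2-r^2)/(1-r^2)$.
\end{lemma}

\begin{proof}
(i) Let $F$ be the primitive of $p-1$ with mean zero. Since $\int F^2F'=0$, we have $\int F^2p=\int F^2=2\sum_{k\ge1}|m_k|^2/k^2$. Also $2\Sigma_1=\int F'p=-\int Fp'$. By the Cauchy--Schwarz inequality,
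\[
4\Sigma_1^2\le2I\sum_{k\ge1}|m_k|^2/k^2 .
\]
The sum is at most $\Sigma_1$, which gives $\Sigma_1\le I/2$. It is also at most $\pi^2/6<2$, which gives $\Sigma_1\le\sqrt I\le1+I/4$.

(ii) This is a Bessel-ratio bound of the type studied in \cite{amos}; we include a proof. We have $I=kr$ and $dr/dk=1-r^2-r/k$. Put $\psi(r)=r(2-r^2)/(1-r^2)$. Wherever $k>0$ and $k\ge\psi(r)$, we get $dr/dk\ge(1-r^2)^2/(2-r^2)$, and hence
\[
\frac{d\psi(r)}{dk}\ge\frac{2-r^2+r^4}{2-r^2}>1 .
\]
So $k-\psi(r)$, which vanishes at $k=0$, never becomes positive.
\end{proof}

\section{Proof of the pendulum inequality}\label{app:pendulum}

We prove Lemma~\ref{lem:pendulum}. Brackets denote averages with respect to $p_b$. We write
\[
x=m^2,\qquad I=I(p_b)=\lambda+bm,\qquad S=\langle\sin^2\theta\rangle,\qquad V=\mathrm{Var}(\cos\theta)=1-x-S .
\]
Let $E$ be the second eigenvalue of $H_b$ on even functions. The second-order perturbation formula for $\lambda$ gives $m'(0)=1/4$ and
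\begin{equation}\label{pert}
0<m'\le\frac{2V}{E-\lambda} .
\end{equation}
The uniform trial density gives $\lambda\le0$. A wrapped Gaussian of variance $\sigma^2$ has Fisher information at most $\sigma^{-2}$ and mean cosine at least $1-\sigma^2/2$. Taking $\sigma^2=\sqrt{2/b}$ gives
\begin{equation}\label{lam}
\lambda\le-b+\sqrt{2b} .
\end{equation}
In particular $m\ge-\lambda/b\to1$ as $b\to\infty$. By \eqref{pert}, it remains to show that, for $b>0$,
\begin{equation}\label{goal}
E-\lambda>\Gamma:=\frac{2bV}{m(1-x)} .
\end{equation}

\paragraph{Moment bounds}
Let $\phi=-p_b'/p_b$. Then $\langle\phi\psi\rangle=\langle\psi'\rangle$ for every smooth $\psi$, and in particular $m=\langle\phi\sin\theta\rangle\le\sqrt{IS}$. Since $p_b$ minimizes the Fisher information at fixed $m$, Lemma~\ref{lem:fisher} gives $2x\le I\le x(2-x)/(1-x)$. Therefore
\begin{equation}\label{SV}
S\ge\frac{1-x}{2-x},\qquad V\le\frac{(1-x)^2}{2-x}\le\frac12 .
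\end{equation}

The eigenvalue equation reads $2\phi'-\phi^2=\lambda+b\cos\theta$. Its derivative is $-\phi''+\phi\phi'=(b/2)\sin\theta$. Averaging the latter against $\phi$ and against $\sin\theta$ gives $\langle\phi'^2\rangle=bm/2$ and $\langle\phi'\cos\theta\rangle=bS/2$. By the Cauchy--Schwarz inequality and \eqref{SV},
\begin{equation}\label{beta}
\beta:=\frac bm\le\frac{2(1-S)}{S^2}\le\frac{2(2-x)}{(1-x)^2} .
\end{equation}
Next, average the undifferentiated equation against $\cos\theta$, using $\langle\phi^2\cos\theta\rangle=\langle\phi'\cos\theta\rangle-m$. This gives $\frac32bS=b(1-x)+m(I-1)$, that is,
\begin{equation}\label{virial}
\Gamma=\frac23\,\beta-\frac43\,\frac{I-1}{1-x} .
\end{equation}

\paragraph{A lower bound on $E$}
For $k>0$, let $c_0\in(0,1)$ solve $2k(1-c_0^2)=c_0$, and set $\psi=(\cos\theta-c_0)\,e^{k\cos\theta}$. Differentiation gives $H_b\psi=U\psi$, with
\[
U=2+2\sqrt{1+16k^2}-4k^2\sin^2\theta+(12k-b)\cos\theta .
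\]
The even function $\psi$ has exactly one zero in $(0,\pi)$. By Sturm's theorem, $0$ is the second even eigenvalue of $H_b-U$. The min-max principle then gives $E\ge\min U$.

\paragraph{The case $0<b\le8$}
Take $k=b/12$ and put $s=\sqrt{1+b^2/9}\in(1,3)$. Then
\[
E\ge4+\tfrac14(s-1)(7-s)>3+s .
\]
In particular $E-\lambda>4$. By \eqref{pert} and \eqref{SV}, $m'\le1/4$ on $[0,8]$, so $\beta\ge4$. Hence $s\ge\sqrt{1+16x/9}\ge1+2x/3$, and $E>4+2x/3$. Using $\lambda=I-\beta x$ and \eqref{virial}, we find
\[
3(1-x)(E-\lambda-\Gamma)>2x(1-x)+(1+3x)\,I-(2-3x)\,\big[\beta(1-x)-4\big].
\]
The first two terms add up to at least $4x$, because $I\ge2x$. It remains to see that the subtracted product is at most $4x$. If $x\le2/3$, Eq.~\eqref{beta} bounds it by $2x(2-3x)/(1-x)\le4x$. If $x>2/3$, the inequality $\beta\ge4$ bounds it by $4x(3x-2)\le4x$. This proves \eqref{goal}.

\paragraph{The case $b\ge8$}
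Write $b=8k^2+12k$ with $k\ge1/2$. Then $U$ is smallest at $\theta=0$, so $E>2+20k-b$. Since
\[
(2+20k)^2-18b=4(2k-1)(32k-1)\ge0 ,
\]
we get $E>-b+3\sqrt{2b}$. By \eqref{lam}, $E-\lambda>2\sqrt{2b}$. On the other hand, \eqref{SV} and \eqref{beta} give
\[
\Gamma\le\frac{2b(1-x)}{m(2-x)}\le\frac{2\sqrt{2b}}{\sqrt{m(2-x)}} .
\]
So it suffices to show that $m(2-x)\ge1$. If $x\le1/2$, Eq.~\eqref{beta} gives $m(2-x)\ge b(1-x)^2/2\ge1$. If $x>1/2$, then $m(2-x)-1=(1-m)(m^2+m-1)\ge0$. This proves \eqref{goal}, and with it the lemma.

\section{Binary collisions}\label{app:binary}

From now on $g\ge h$, so that $0\le G\le g+h$. Let $W$ be the law on $[0,T]$ of one uncontrolled agent with uniform initial state, and let $H(\cdot|\cdot)$ be the relative entropy. We use two standard facts.
\begin{itemize}
\item[(F1)] The uncontrolled agent has smooth transition densities at positive times, in the plane and on the torus. This is H\"ormander's theorem \cite{hormander}, since $\partial_\theta$ and its iterated brackets with $\bm n(\theta)\cdot\nabla_x$ span all directions. On the torus, the density at time $1$ is therefore bounded by a constant, which we call $e^{A/2}$.
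\item[(F2)] On a finite time interval, the law of a strategy has entropy at most $\frac14\Ex\int\sum_if_i^2\,dt$ relative to the uncontrolled dynamics with the same initial law. Conversely, every law with finite such entropy is produced by adapted controls for which equality holds \cite{follmer}.
\end{itemize}

For two paths $\omega,\omega'$ define
\[
K(\omega,\omega')=\int_0^Tw_R(x_t-x_t')\,G(\theta_t-\theta'_t)\,dt,\qquad\epsilon=\frac1{2(N-1)},\qquad\Kh=\frac{1-e^{-\epsilon K}}\epsilon .
\]
Half the cost accumulated on $[0,T]$ is $\frac14\int\sum_if_i^2\,dt+\epsilon\sum_{i<j}K(\omega_i,\omega_j)$. Up to a factor, $\Kh$ is the Mayer function of a gas of paths. For $F\in L^1(W)$, let $q^F_t$ be the density of the time-$t$ marginal of $FW$, and put
\[
\cB(F,F')=\int_0^T\!\!dt\int dx\iint G_\kappa(\theta-\theta')\,q_t^F(x,\theta)\,q_t^{F'}(x,\theta')\,d\theta\,d\theta' .
\]
We write $\cB(\nu)=\cB(F,F)$ when $\nu=FW$.

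\begin{lemma}\label{lem:binary}
The following hold along any sequence $N\to\infty$.

(i) If $F_N$ and $F_N'$ are uniformly bounded and converge weakly in $L^2(W)$ to $F$ and $F'$, then $\iint\Kh\,F_NF_N'\,dW\,dW\to\cB(F,F')$.

(ii) If probability measures $\nu_N$ converge weakly to $\nu$ and $\sup_NH(\nu_N|W)<\infty$, then $\liminf\iint\Kh\,d\nu_N\,d\nu_N\ge\cB(\nu)$.
\end{lemma}

\begin{proof}
(i) Let $K_t$ be the integral defining $K$, stopped at time $t$. Then
\[
\Kh=\int_0^Tw_R(x_t-x_t')\,G(\theta_t-\theta_t')\,e^{-\epsilon K_t}\,dt .
\]
Fix $t>0$. Under $W\otimes W$, the relative position $x_t-x_t'$ is uniform and independent of the heading paths. Write it as $Ry$. The relative position at time $t-s$ is $Ry-X_s$, where
\[
X_s=\int_{t-s}^t\bm v_r\,dr,\qquad\bm v_r=u\,[\bm n(\theta_r)-\bm n(\theta_r')] .
\]
Almost surely $\bm v_t\ne0$ and $X_s\notin\mathbb Z^2$ for all $s\in(0,t]$. To see the latter, fix $\eta\in(0,t)$ and condition on the two headings at time $t-\eta$. Then $X_\eta$ has a density by (F1). It is independent of the Lipschitz curve $(X_s-X_\eta)_{s\ge\eta}$, whose range has zero area. So $X_s$ avoids $\mathbb Z^2$ for $s\ge\eta$, and we let $\eta\to0$.

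It follows that, for $|y|\le1$ and small $R$, only times $s=O(R)$ contribute to $K_t$. Since $\epsilon/R\to1/(2\kappa)$, whenever $w(y)>0$ we have almost surely
\[
\epsilon K_t\to a(y,\theta_t,\theta_t'):=\frac{G(\theta_t-\theta_t')}{2\kappa}\int_0^\infty w(y-\tau\bm v_t)\,d\tau\in[0,\infty].
\]
Put $\Omega(y,\theta,\theta')=w(y)\,G(\theta-\theta')\,e^{-a}$. Integrating first along the direction of $\bm v_t$ gives $\int\Omega\,dy=G_\kappa(\theta-\theta')$. By dominated convergence, $\iint\Kh F_NF_N'\,dW\,dW$ differs by $o(1)$ from
\[
\int\Omega(y,\theta,\theta')\,q_t^{F_N}(x+Ry,\theta)\,q_t^{F_N'}(x,\theta')\,dy\,d\theta\,d\theta'\,dx\,dt .
\]
The densities here are uniformly bounded, and $\Omega$ can be approximated in $L^1$ by finite sums of products of bounded functions of $y$, $\theta$ and $\theta'$. So it suffices to prove that, for bounded real $\varphi$, the operator
\[
\mathcal A:F\mapsto\int\varphi(\theta)\,q_t^F(x,\theta)\,d\theta
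\]
is compact from $L^2(W)$ to $L^2(dt\,dx)$. This is a form of velocity averaging \cite{glps}.

The operator $\mathcal{AA}^*$ is block diagonal in the spatial Fourier modes $k\in\mathbb Z^2$. Its $k$-th block acts on $L^2(0,T)$ with kernel $\Ex_W[\varphi(\theta_t)\varphi(\theta_s)e^{2\pi ik\cdot(x_s-x_t)}]$. These kernels are uniformly bounded. For $s\ne t$ they tend to $0$ as $|k|\to\infty$, by (F1) and the Riemann--Lebesgue lemma. The blocks are thus Hilbert--Schmidt with norms tending to $0$, and $\mathcal A$ is compact.

(ii) The densities $F_N=d\nu_N/dW$ are uniformly integrable. Take a subsequence realizing the lower limit, along which $\min(F_N,j)$ converges weakly to some $F^{(j)}$ for each integer $j$. By uniform integrability, $F^{(j)}$ increases to $d\nu/dW$. Since $\Kh\ge0$, part (i) bounds the lower limit from below by $\cB(F^{(j)},F^{(j)})$. We conclude by monotone convergence.
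\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Let $Q$ be the law of the $N$ restricted paths after a uniformly random relabeling, and set
\[
\cF=H(Q|W^{\otimes N})+\epsilon\sum_{i<j}\Ex_QK(\omega_i,\omega_j).
\]
Consider the uncontrolled dynamics started at the beginning of the window. On the last $T$ units it has density at most $e^{AN/2}$ with respect to $W^{\otimes N}$, by (F1). Hence (F2), convexity of the entropy and $G\ge0$ give
\begin{equation}\label{Fbound}
2\cF/N\le(T+1)\,c+A+o(1).
\end{equation}
The one-path marginal of $Q$ therefore has bounded entropy, which implies tightness. Let $\mu$ be a limit in law of the empirical measures, and pass to the corresponding subsequence. Equation~\eqref{lower} follows from \eqref{Fbound} and the two inequalities
\begin{align}
\liminf\cF/N&\ge\Ex\left[H(\mu|W)+\tfrac14\cB(\mu)\right],\label{many}\\
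H(\mu|W)&\ge\frac14\int_0^T\!\!\int I\big(q_t(x,\cdot)\big)\,dx\,dt+\Xi_T .\label{one}
\end{align}
Note that \eqref{many} gives $H(\mu|W)<\infty$ almost surely, so the densities $q_t$ exist.

\paragraph{Proof of \eqref{many}}
We reveal the paths one at a time. Controlling correlations by conditioning is the idea behind correlation rounding \cite{rt,jkr} and behind the entropy method for lower tails \cite{ks}. Here the correlations must be kept, because they pay for dodging.

Given $\omega_1,\dots,\omega_k$, let $\mu_k$ be the conditional law of $\omega_{k+1}$, and let $\pi_k$ be that of $(\omega_{k+1},\omega_{k+2})$. Put $a_k=\Ex H(\mu_k|W)$. The chain rule and exchangeability give
\[
H(Q|W^{\otimes N})=\sum_{k=0}^{N-1}a_k,\qquad a_{k+1}-a_k=\Ex H(\pi_k|\mu_k^{\otimes2})\ge0 .
\]
In particular $a_k\le\cF/(N-k)$. By the Gibbs variational inequality,
\[
H(\pi_k|\mu_k^{\otimes2})+\epsilon\,\pi_k(K)\ge-\log\mu_k^{\otimes2}(e^{-\epsilon K})\ge\epsilon\,\mu_k^{\otimes2}(\Kh).
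\]
Also $\Ex\,\pi_k(K)=\Ex_QK(\omega_1,\omega_2)$, and the number of pairs is $\sum_{k=0}^{N-2}(N-1-k)$. Summation by parts gives, for every $\ell<N$,
\begin{equation}\label{parts}
\cF\ge(N-\ell)\,a_\ell+\epsilon\sum_{k=\ell}^{N-2}(N-1-k)\;\Ex\,\mu_k^{\otimes2}(\Kh).
\end{equation}

Fix $\tau\in(0,1)$ and let $k=\lfloor\tau N\rfloor$. By exchangeability, the averages of a bounded function $\varphi$ over the first $k$ paths and over the other paths differ by $o(1)$ in $L^2$. The conditional expectation of the second average is $\mu_k(\varphi)$. So $\mu_k(\varphi)$ differs from the full empirical average by $o(1)$ in $L^2$, and $\mu_k\to\mu$ in law. Lower semicontinuity of the entropy gives $\liminf a_k\ge\Ex H(\mu|W)$.

By Skorokhod's representation we may assume that $\mu_k\to\mu$ almost surely. For any $\delta>0$, Lemma~\ref{lem:binary}(ii) then gives
\[
\liminf\left[\mu_k^{\otimes2}(\Kh)+\delta H(\mu_k|W)\right]\ge\cB(\mu).
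\]
Since $a_k$ is bounded, Fatou's lemma and $\delta\to0$ give $\liminf\Ex\,\mu_k^{\otimes2}(\Kh)\ge\Ex\,\cB(\mu)$. Now take $\ell=\lfloor\eta N\rfloor$ in \eqref{parts} and apply Fatou's lemma in $\tau$:
\[
\liminf\frac\cF N\ge(1-\eta)\,\Ex H(\mu|W)+\frac12\int_\eta^1(1-\tau)\,d\tau\;\Ex\,\cB(\mu).
\]
Letting $\eta\to0$ proves \eqref{many}.

\paragraph{Proof of \eqref{one}}
Call a bounded potential $U(t,x,\theta)$ admissible if $\int U\psi^2d\theta\le\int\psi'^2d\theta$ for all $(t,x)$ and all smooth $\psi(\theta)$. Let $U$ be smooth and admissible, and set $\tilde U=U+\cD\chi-(\partial_\theta\chi)^2$. Let $Z$ be the Feynman--Kac solution of
\[
\cD Z+\partial_\theta^2Z+\tilde UZ=0,\qquad Z(T)=1 .
\]
For $Y=e^\chi Z$, integration by parts gives
\[
\frac12\frac d{dt}\iint Y^2\,dx\,d\theta=\iint\left[(\partial_\theta Y)^2-UY^2\right]dx\,d\theta\ge0 .
\]
Hence $\Ex_W\exp\int_0^T\tilde U\,dt=\iint Z(0)\,dx\,d\theta\le1$. The Gibbs inequality yields
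\[
H(\mu|W)\ge\int_0^T\!\!\iint\tilde U\,q_t\,dx\,d\theta\,dt .
\]
Admissibility is preserved by mollification in $(t,x)$. The inequality therefore extends to potentials that choose, measurably in $(t,x)$, among finitely many smooth admissible functions of $\theta$.

The functions $-\psi''/\psi$, with $\psi$ smooth and positive, are admissible. By the Donsker--Varadhan formula \cite{dv}, $I(q)/4=\sup_\psi\int(-\psi''/\psi)\,q\,d\theta$, and a countable family of $\psi$ starting with $\psi=1$ suffices. At each $(t,x)$ choose the best of its first $j$ members, and let $j\to\infty$. Monotone convergence and a supremum over $\chi$ give \eqref{one}.

\section{Construction of the dodging strategy}\label{app:upper}

We prove Proposition~\ref{prop:upper}. Take $T=1$ and $\zeta=\sqrt p$. Let $\mu$ be the law of one agent with control $p'/p$ and stationary initial density $p(\theta)$. By Girsanov's formula,
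\[
\frac{d\mu}{dW}=p(\theta_0)\,e^\Lambda,\qquad\Lambda=\log\frac{\zeta(\theta_1)}{\zeta(\theta_0)}-\int_0^1\frac{\zeta''}{\zeta}(\theta_t)\,dt .
\]
The function $\Lambda$ is bounded and $\mu(\Lambda)=I(p)/4$. Put $U(\omega)=\int_0^1(G_\kappa*p)(\theta_t)\,dt$, so that $0\le U\le g+h$ and $\mu(U)=B_\kappa(p)$. Let $\Pi$ be the conditional expectation under $\mu$ given the initial and final states. On kernels, $\Pi$ acts on the first variable. We need three observations.
\begin{itemize}
\item[(O1)] For every $\omega$ we have $\int K(\omega,\omega')\,\mu(d\omega')\le g+h$, because positions are uniform under $\mu$.
\item[(O2)] If $F_N$ is uniformly bounded and tends weakly to $1$ in $L^2(\mu)$, then $\Kh F_N:=\int\Kh(\cdot,\omega')F_N(\omega')\,\mu(d\omega')$ tends to $U$ in $L^1(\mu)$. To see this, test against the sign of $\Kh F_N-U$, extract a weakly convergent subsequence of these signs, and apply Lemma~\ref{lem:binary}(i).
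\item[(O3)] The sequence $\Pi K$ is uniformly integrable under $\mu\otimes\mu$. Indeed, by (F1) the position at time $t\in(0,1)$ has a conditional density $r_t$ given the endpoints. So $\Pi K\le(g+h)\int_0^1(w_R*r_t)(x_t')\,dt$. The right side converges in $L^1(\mu\otimes\mu)$, because $x_t'$ is uniform and $w_R$ is an approximate identity.
\end{itemize}

\paragraph{Definition of the strategy}
We place the agents in successive small batches, as in the semi-random method of combinatorics \cite{rodl}. Fix $M$ and divide the agents into groups of sizes $N_l=N/M+O(1)$, for $l=1,\dots,M$. Given the paths of the earlier groups, set
\[
\Phi_l(\omega)=\exp\Big[\frac{l-1}{2M}\,U(\omega)-\epsilon\sum_{j\text{ in earlier groups}}K(\omega,\omega_j)\Big].
\]
Let $F_l=\Phi_l/\Pi\Phi_l$ where $\Pi\Phi_l\ge1/2$, and $F_l=1$ elsewhere. Draw the paths of group $l$ independently from $F_l\,\mu$. Note that $F_l\le2e^{(g+h)/2}$, uniformly in $M$.

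Since $\Pi F_l=1$, the initial and the final configuration both have law $(p\,dx\,d\theta)^{\otimes N}$. We can therefore repeat the construction on consecutive unit intervals, each time conditionally on the current configuration. By (F2) this defines a strategy, whose long-run cost is its cost on $[0,1]$.

\paragraph{The macroscopic law is unchanged}
We claim that, for each $l$ and each bounded $\varphi$,
\begin{equation}\label{claim}
\Ex\,\|\Pi(\varphi\,\Phi_l)-\Pi\varphi\|_{L^1(\mu)}\to0 .
\end{equation}
This is trivial for $l=1$. Assume it for $l$. Taking $\varphi=1$ shows that $\Ex\|F_l-\Phi_l\|_1\to0$. Hence $F_l\to1$ weakly, in probability, and (O2) gives $\Ex\|\Kh F_l-U\|_1\to0$.

Write $\Phi_{l+1}=\Phi_l\,e^{U/2M}\,Y$, where $Y(\omega)=\prod_{j\text{ in group }l}[1-\epsilon\Kh(\omega,\omega_j)]$. Given the earlier groups, the mean of $Y$ is $\bar Y=(1-\epsilon\Kh F_l)^{N_l}$. By (O1) and the preceding limit, $\Ex\|\bar Y-e^{-U/2M}\|_1\to0$.

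We use $|a^n-b^n|\le n|a-b|$ on $[0,1]$, together with (O1), to bound the conditional covariance:
\[
|\mathrm{Cov}(Y(\omega),Y(\omega'))|\le C_1\,\epsilon\Big[1+\int\Kh(\omega,\sigma)\,\Kh(\omega',\sigma)\,\mu(d\sigma)\Big].
\]
Integrate over pairs $\omega,\omega'$ that share their endpoints and are independent given them. The function $\psi=\varphi\,\Phi_l\,e^{U/2M}$ is bounded and determined by the earlier groups, so
\begin{align*}
\Ex\,\|\Pi(\psi(Y-\bar Y))\|_2^2&\le C_2\,\epsilon\Big[1+\iint(\Pi\Kh)^2\,d\mu\,d\mu\Big]\\
&\le C_2\Big[\epsilon+\iint\Pi K\,\min(1,\epsilon\,\Pi K)\,d\mu\,d\mu\Big].
\end{align*}
The constants do not depend on $N$, and the last bound tends to $0$ by (O3). Thus $\Pi(\varphi\Phi_{l+1})-\Pi(\varphi\Phi_l)\to0$ in mean, which proves \eqref{claim} for $l+1$.

\paragraph{The cost}
By (F2), half the expected cost on $[0,1]$ is a sum of two parts. The first is $\epsilon\sum\Ex K(\omega_i,\omega_j)$ over pairs in the same group. By (O1) it is $O(N/M)$, with a constant independent of $M$. The second consists of one term
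\[
\Ex\int\Big[\Lambda+\log F_l+\epsilon\sum_{j\text{ in earlier groups}}K(\cdot,\omega_j)\Big]F_l\,d\mu
\]
for each agent of each group $l$.

Where $\Pi\Phi_l\ge1/2$, the bracket equals $\Lambda+(l-1)U/(2M)-\log\Pi\Phi_l$, which is bounded. By \eqref{claim}, this region contributes
\[
\frac{I(p)}4+\frac{l-1}{2M}\,B_\kappa(p)+o(1).
\]
The remaining region has probability $o(1)$ and depends on $\omega$ only through its endpoints. There $F_l=1$, so $K$ may be replaced by $\Pi K$. The law of each $\omega_j$ has bounded density with respect to $\mu$, so this region contributes $o(1)$ by (O3).

Summing over the agents gives $\limsup c_N\le[I(p)+B_\kappa(p)]/2+O(1/M)$. Letting $M\to\infty$ completes the proof.

\end{document}
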